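\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypU}{Hypotheses (U)}
\newtheorem*{hypq}{Hypotheses (q)}
\newtheorem*{condB}{Condition (B)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RU}{\mathcal{R}_U}
\newcommand{\RC}{\mathcal{R}_{\co U}}

\begin{document}

\title{A short proof of relaxation for bounded solutions of a population dynamics model with hysteresis}
\author{Claude}
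\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the relaxation theorems of Timoshin and Chen for a vegetation--prey--predator system with hysteresis, a nonconvex cost and a nonconvex state-dependent control constraint. Under their hypotheses, every bounded solution of the convexified system is approximated, together with its cost, by solutions of the original system. If the states obey a uniform a priori bound, as they do for globally Lipschitz reaction terms, then the relaxed problem has a minimizer and both problems have the same value. The original proof also rests on this bound, and we show by examples that both theorems fail without boundedness. The main step is a single Picard--Filippov iteration, which solves the equations and enforces the control constraint at the same time.
\end{abstract}

{\small
\noindent\textbf{Keywords}: optimal control; relaxation; hysteresis; double obstacle problem; successive approximations.

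\medskip
\noindent\textbf{2020 Mathematics Subject Classification}: 49J20, 49J21, 49J45, 49J53.}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\le3$, be a smooth bounded domain and let $T>0$. Put $Q(t):=(0,t)\times\Omega$ and $Q:=Q(T)$. We study the problem
\begin{equation*}
J(y,u):=\int_Q q(t,x,y,u)\,dx\,dt\to\inf, \tag{$P$}
\end{equation*}
in which the state $y=(\sigma,v,w)$ and the scalar control $u$ satisfy
\begin{align}
\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma+\partial I_{[f_*(v,w),f^*(v,w)]}(\sigma)&\ni F(y)\,u &&\text{in }Q,\label{1.1}\\
v_t-\Delta v&=h(y)&&\text{in }Q,\label{1.2}\\
w_t-\Delta w&=g(y)&&\text{in }Q,\label{1.3}\\
y(0)&=(\sigma_0,v_0,w_0)&&\text{in }\Omega,\label{1.4}\\
\partial y/\partial n&=0&&\text{on }(0,T)\times\partial\Omega,\label{1.5}\\
u&\in U(t,x,y)&&\text{in }Q.\label{1.6}
\end{align}
Here $\partial I_{[a,b]}$ is the subdifferential of the indicator function of $[a,b]$. Neither the compact sets $U(t,x,y)\subset\R$ nor the functions $q(t,x,y,\cdot)$ need be convex.

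The unknowns $\sigma,v,w$ are the densities of vegetation, prey and predator. The moving interval in \eqref{1.1} makes the vegetation respond to the other two species with hysteresis. The uncontrolled model is due to Aiki and Minchev \cite{AM}, see also \cite{ZW}, and the control was added in \cite{TA19}.

The relaxed problem is
\begin{equation*}
J_U^{**}(y,u):=\int_Q q_U^{**}(t,x,y,u)\,dx\,dt\to\inf \tag{$RP$}
\end{equation*}
subject to \eqref{1.1}--\eqref{1.5} and
\begin{equation}
u\in\co U(t,x,y)\quad\text{in }Q.\label{1.7}
\end{equation}
The function $q_U$ equals $q$ for $u\in U(t,x,y)$ and $+\infty$ elsewhere, and $q_U^{**}$ is its lower semicontinuous convex envelope in $u$.

The two main theorems of Timoshin and Chen \cite{TC} say that relaxed solutions and their costs are limits of original ones, and that $(RP)$ has a minimizer whose value is the infimum of $(P)$. Related results are known for a variant with $\kappa=0$ \cite{TA21}, for a model with convection \cite{CLMT}, and for other systems with hysteresis \cite{KTT,Tol}. The proof in \cite{TC} starts from the well-posedness and stability of the coupled system, for which it draws on \cite{AM,TA19} and on Mosco convergence. It then applies Chuong's density theorem, Fryszkowski's continuous selection theorem, Schauder's fixed point theorem and Balder's lower semicontinuity theorem.

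Our aim is a proof that needs none of these. We freeze the state in $F,h,g$, which leaves two linear heat equations and one obstacle problem with known obstacles. Iterating this decoupled problem, and moving the control to the nearest admissible value after each step, turns an approximate solution into a nearby exact one. Approximate solutions are obtained by explicit switching between two control values. The relaxed minimizer is the limit of a minimizing sequence of $(P)$.

One point in the statements of \cite{TC} needs correction. The proof there cuts off $F,h,g$ by means of a uniform $L^\infty$ bound on the states, asserted in \cite[Theorem 3.1]{TC} with a reference to \cite{AM}. This bound holds for globally Lipschitz reaction terms, which is the setting of \cite{AM}. However, \cite{TC} assumes only local Lipschitz continuity, and in that generality the bound and both main theorems can fail. We keep the hypotheses of \cite{TC} and make the boundedness explicit. We prove the approximation theorem for every bounded relaxed solution, and the existence theorem under the a priori bound (B) below. This gives the full conclusions of \cite{TC} whenever its Theorem 3.1 is valid. We also allow every $\kappa>0$, whereas the energy estimate in \cite{TC} is derived for small $\kappa$.

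The individual devices are known, and the simplification lies in how they are combined. The iteration is Filippov's \cite{Fil}; see Frankowska \cite{Fra} for semilinear inclusions. Rapid switching and lower closure are classical in control theory \cite{Gam,Ces}, as is penalization for obstacle problems \cite{Bre72}. A shifted test function is paired with an $L^\infty$ estimate for the heat equation in the stability proof of \cite[Theorem 3.3]{TA21}, which builds on \cite{AM}. We use the same pair for the decoupled problem.

Section 2 contains a lemma on the obstacle problem, the hypotheses and the main statements. Section 3 treats the decoupled problem, and Section 4 proves the main results. The appendix, which is not used in these proofs, verifies (B) under a growth condition and gives the counterexamples.

\section{Preliminaries, hypotheses, and statement of the main results}

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, and $\Delta_N$ for the Neumann Laplacian, whose domain is $D(\Delta_N)=\{z\in H^2(\Omega);\ \partial z/\partial n=0\}$. Set
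\[
W:=W^{1,2}(0,T;H)\cap L^2(0,T;D(\Delta_N)),\qquad X:=C([0,T];H^3).
\]
The space $W$ embeds continuously in $C([0,T];V)$ and compactly in $C([0,T];H)$. On $\R^3$ we use the norm $|y|=|\sigma|+|v|+|w|$. The letter $C$ denotes constants that may change from line to line.

We recall three textbook facts. First, for $\nu>0$, $z_0\in V$ and $f\in L^2(Q)$, the problem $z_t-\nu\Delta_Nz=f$, $z(0)=z_0$, has a unique solution $z\in W$, and for $t\le T$
\begin{gather}
|z|_W\le C\big(|z_0|_V+|f|_{L^2(Q)}\big),\qquad |z_t|_{L^2(Q(t))}\le|f|_{L^2(Q(t))}\ \text{ if }z_0=0,\label{heat2}\\
|z|_{L^\infty(Q(t))}\le|z_0|_{L^\infty(\Omega)}+C|f|_{L^5(0,t;H)}.\label{heatinf}
\end{gather}
See \cite{Bre73} for \eqref{heat2}. Estimate \eqref{heatinf} follows from Duhamel's formula and H\"older's inequality. Indeed, $e^{s\nu\Delta_N}$ is a contraction on $L^\infty(\Omega)$, its norm from $H$ to $L^\infty(\Omega)$ is at most $Cs^{-3/4}$ for $s\le T$ \cite{Dav}, and $s^{-3/4}\in L^{5/4}(0,T)$.

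The second fact is the Gagliardo--Nirenberg inequality \cite{Nir}
\begin{equation}
|\nabla z|^2_{L^4(\Omega)}\le C|z|_{L^\infty(\Omega)}|z|_{H^2(\Omega)}.\label{GN}
\end{equation}

The third is the measurable maximum theorem \cite[Theorem 18.19]{AB}. Let a function that is measurable in $(t,x)$ and continuous in $p\in\R^d$ be minimized over a nonempty compact set of points $p$ depending measurably on $(t,x)$. Then the minimum value and the compact set of minimizers are measurable in $(t,x)$, and the latter has a measurable selection.

The following lemma contains all that we need about the hysteresis term. Fix $\kappa>0$ and $\sigma_0\in V$, and put $L:=\partial_t-\kappa\Delta_N$.

\begin{lemma}\label{obst}
Let $f\in L^2(Q)$, and let $a,b\in W$ satisfy $a\le b$ and $a(0)\le\sigma_0\le b(0)$.
\begin{itemize}
\item[(i)] There is a unique $\sigma\in W$ with $\sigma(0)=\sigma_0$ and $\xi:=f-L\sigma\in\partial I_{[a,b]}(\sigma)$ a.e. It satisfies $|\sigma|_W\le C(|\sigma_0|_V+|f|_{L^2(Q)}+|a|_W+|b|_W)$.
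\item[(ii)] Let $\sigma_i$ correspond to data $(f_i,a_i,b_i)$, $i=1,2$, with $|a_1-a_2|,|b_1-b_2|\le\delta$ on $Q(t)$ for a constant $\delta\ge0$. Then
\[
|\sigma_1(t)-\sigma_2(t)|_H\le|\Omega|^{1/2}\delta+2|f_1-f_2|_{L^1(0,t;H)}.
\]
\item[(iii)] If $a,b$ are fixed and $f_n\to f$ weakly in $L^2(Q)$, then the corresponding solutions $\sigma_n$ converge to $\sigma$ in $C([0,T];H)$.
\end{itemize}
\end{lemma}

\begin{proof}
The inclusion $\xi\in\partial I_{[a,b]}(\sigma)$ is equivalent to
\begin{equation}
a\le\sigma\le b,\qquad \xi(\sigma-a)\ge0,\qquad \xi(\sigma-b)\ge0.\label{signs}
\end{equation}
For $\varepsilon>0$, Picard's method gives a solution $\sigma_\varepsilon\in W$ of the globally Lipschitz problem
\[
L\sigma_\varepsilon+\xi_\varepsilon=f,\qquad \varepsilon\xi_\varepsilon=(\sigma_\varepsilon-b)^+-(a-\sigma_\varepsilon)^+,\qquad\sigma_\varepsilon(0)=\sigma_0.
\]
Test $L(\sigma_\varepsilon-b)+\xi_\varepsilon=f-Lb$ with $\xi_\varepsilon^+=(\sigma_\varepsilon-b)^+/\varepsilon$, which vanishes at $t=0$. The term with $L$ is nonnegative, so $|\xi_\varepsilon^+|_{L^2(Q)}\le|f-Lb|_{L^2(Q)}$. Likewise $|\xi_\varepsilon^-|_{L^2(Q)}\le|f-La|_{L^2(Q)}$. By \eqref{heat2}, $\sigma_\varepsilon$ obeys the bound in (i).

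Along a sequence $\varepsilon\to0$ we thus have $\sigma_\varepsilon\to\sigma$ weakly in $W$ and strongly in $C([0,T];H)$, and $\xi_\varepsilon\to f-L\sigma$ weakly in $L^2(Q)$. Since $\varepsilon\xi_\varepsilon\to0$, we get $a\le\sigma\le b$. The last two inequalities in \eqref{signs} hold for $(\sigma_\varepsilon,\xi_\varepsilon)$ and pass to the limit. This proves existence.

For (ii), let $z:=\sign(\sigma_1-\sigma_2)(|\sigma_1-\sigma_2|-\delta)^+$ on $Q(t)$. Where $z>0$ we have $\sigma_1>a_1$ and $\sigma_2<b_2$, hence $\xi_1\ge0\ge\xi_2$. By symmetry, $(\xi_1-\xi_2)z\ge0$ throughout $Q(t)$. Testing the difference of the equations with $z$ therefore gives
\begin{equation}
\tfrac12|z(s)|_H^2\le\int_{Q(s)}(f_1-f_2)z,\qquad s\le t.\label{energy}
\end{equation}
Thus $\max_{s\le t}|z(s)|_H\le2|f_1-f_2|_{L^1(0,t;H)}$. As $|\sigma_1-\sigma_2|\le\delta+|z|$, this proves (ii), and also uniqueness.

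In (iii), the sequence $\sigma_n-\sigma$ is bounded in $W$, hence relatively compact in $C([0,T];H)$. By \eqref{energy} with $\delta=0$, its only cluster point is zero.
\end{proof}

The next three groups of hypotheses are those of \cite{TC}. They are in force from now on.

\begin{hypH}\leavevmode
\begin{itemize}
\item[\textup{(H1)}] $\kappa>0$, and $\lambda\in C^2(\R)$ has bounded first and second derivatives.
\item[\textup{(H2)}] $f_*,f^*\in C^2(\R^2)\cap W^{2,\infty}(\R^2)$ and $0\le f_*\le f^*\le1$. Moreover, $h(\sigma,0,w)=g(\sigma,v,0)=0$ whenever $\sigma\in[0,1]$.
\item[\textup{(H3)}] $F,h,g$ are locally Lipschitz on $\R^3$.
\item[\textup{(H4)}] $\sigma_0,v_0,w_0\in L^\infty(\Omega)\cap V$, $v_0,w_0\ge0$, and $f_*(v_0,w_0)\le\sigma_0\le f^*(v_0,w_0)$.
\end{itemize}
\end{hypH}

\begin{hypU}
The sets $U(t,x,y)$ are nonempty compact subsets of a fixed interval $[-m,m]$ and depend measurably on $(t,x)$. For some $k\in L^2(0,T)$ and a.e.\ $(t,x)$, their Hausdorff distance satisfies
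\[
\haus\big(U(t,x,y_1),U(t,x,y_2)\big)\le k(t)|y_1-y_2|,\qquad y_1,y_2\in\R^3.
\]
\end{hypU}

\begin{hypq}
The function $q$ is measurable in $(t,x)$. There are nonnegative $k_0,k_3\in L^2(Q)$ and $k_1,k_2\in L^1(Q)$ such that, for a.e.\ $(t,x)$, all states in $\R^3$ and all controls in $[-m,m]$,
\begin{gather*}
|q(t,x,y_1,u_1)-q(t,x,y_2,u_2)|\le k_0(t,x)\big(|y_1-y_2|+|u_1-u_2|\big),\\
|q(t,x,y,u)|\le k_1(t,x)+k_2(t,x)|u|+k_3(t,x)|y|.
\end{gather*}
\end{hypq}

We usually omit the arguments $(t,x)$ and write $U(y)$, $q(y,u)$. If $y$ is a measurable function, then $U(y)$ is measurable, because $\dist(p,U(t,x,y))$ is measurable in $(t,x)$ and continuous in $y$.

\begin{definition}
The set $\RU$ consists of the pairs $(y,u)\in W^3\times L^2(Q)$ that satisfy \eqref{1.1}--\eqref{1.6} almost everywhere. The set $\RC$ is defined in the same way, with \eqref{1.7} in place of \eqref{1.6}.
\end{definition}

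In \cite{TC} the convex hull and the envelope are also written in the space $H$. This gives the same objects; see Remark \ref{Hform}.

\begin{theorem}\label{main1}
Assume \textup{(H)}, \textup{(U)}, \textup{(q)}, and let $(y_*,u_*)\in\RC$ with $y_*\in L^\infty(Q)^3$. Then there are $(y_n,u_n)\in\RU$ such that
\begin{gather}
y_n\to y_*\ \text{ in }C([0,T];H^3),\qquad u_n\to u_*\ \text{ weakly in }L^2(0,T;H),\label{conv}\\
\sup_{0\le s\le t\le T}\left|\int_s^t\!\!\int_\Omega\big(q_U^{**}(y_*,u_*)-q(y_n,u_n)\big)\,dx\,d\tau\right|\to0.\label{cost}
\end{gather}
\end{theorem}

For the second theorem we must exclude blow-up. The following condition does not presuppose that a solution exists.

\begin{condB}
There is $M_0$ such that $|v|,|w|\le M_0$ a.e.\ for every solution of \eqref{1.1}--\eqref{1.5}, \eqref{1.7} on any interval $[0,T']$ with $T'\le T$.
\end{condB}

\begin{theorem}\label{main2}
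Assume \textup{(H)}, \textup{(U)}, \textup{(q)} and \textup{(B)}. Then $\RU\ne\emptyset$, Problem $(RP)$ has a minimizer, and
\[
\min_{\RC}J_U^{**}=\inf_{\RU}J.
\]
Every minimizer $(y_*,u_*)$ of $(RP)$ is the limit, in the sense of \eqref{conv} and \eqref{cost}, of a minimizing sequence of $(P)$.
\end{theorem}

\begin{remark}
Under (B), Theorem \ref{main1} applies to all of $\RC$. Condition (B) is automatic if $h$ and $g$ are globally Lipschitz (Proposition \ref{growth}). It is also contained in the assertion of \cite[Theorem 3.1]{TC}, which claims existence, uniqueness and a uniform bound for all controls $|u|\le m$, for an arbitrary final time. To see this, extend a control on $[0,T']$ by zero.
\end{remark}

\section{Properties of the decoupled solution operator}

\emph{Cutting off at level} $M\ge1$ means composing $F,h,g$ with the projection of $\R^3$ onto $[-M-1,M+1]^3$. This makes them bounded and globally Lipschitz. Since \eqref{1.1} forces $0\le\sigma\le1$, the original and the cut-off systems have the same solutions with $|v|,|w|\le M+1$. In this section $F,h,g$ are cut off at a fixed level, on which the constants may depend.

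Let $S_m:=\{u\in L^2(Q);\ |u|\le m\text{ a.e.}\}$. For $y\in X$ and $u\in S_m$, define $\Phi(y,u):=\hat y=(\hat\sigma,\hat v,\hat w)\in W^3$ by solving, with the initial data \eqref{1.4}, first
\begin{equation}
\hat v_t-\Delta_N\hat v=h(y),\qquad \hat w_t-\Delta_N\hat w=g(y),\label{dec1}
\end{equation}
and then
\begin{equation}
L\hat\sigma+\partial I_{[f_*(\hat v,\hat w),f^*(\hat v,\hat w)]}(\hat\sigma)\ni\lambda'(\hat v)\hat v_t+F(y)u.\label{dec2}
\end{equation}
Thus $y$ solves the cut-off system \eqref{1.1}--\eqref{1.5} with control $u$ exactly when $y=\Phi(y,u)$.

\begin{theorem}\label{compact}
The operator $\Phi:X\times S_m\to X$ is well defined and has relatively compact range.
\end{theorem}

\begin{proof}
By \eqref{heat2} and \eqref{heatinf}, $\hat v$ and $\hat w$ are bounded in $W\cap L^\infty(Q)$, uniformly in $(y,u)$. By \eqref{GN}, their gradients are bounded in $L^4(Q)$. The chain rule and (H2) now show that $f_*(\hat v,\hat w)$ and $f^*(\hat v,\hat w)$ satisfy the Neumann condition and are bounded in $W$. The right-hand side of \eqref{dec2} is bounded in $L^2(Q)$. In view of (H4), Lemma \ref{obst}(i) gives a unique $\hat\sigma$, also bounded in $W$.
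\end{proof}

\begin{theorem}\label{lip}
Let $\hat y_i=\Phi(y_i,u_i)$, $i=1,2$, and $D(t):=|y_1-y_2|_{L^5(0,t;H^3)}$. Then, for $t\le T$,
\begin{gather}
|\hat v_1-\hat v_2|_{L^\infty(Q(t))}+|\hat w_1-\hat w_2|_{L^\infty(Q(t))}\le CD(t),\label{unif}\\
|\hat y_1(t)-\hat y_2(t)|_{H^3}\le CD(t)+C|u_1-u_2|_{L^1(0,t;H)}.\label{volt}
\end{gather}
\end{theorem}

\begin{proof}
Applied to the differences of the equations \eqref{dec1}, estimates \eqref{heatinf} and \eqref{heat2} give \eqref{unif} and $|(\hat v_1-\hat v_2)_t|_{L^2(Q(t))}\le CD(t)$. So the obstacles in \eqref{dec2} differ by at most $CD(t)$ on $Q(t)$. The right-hand sides differ pointwise by at most
\[
C\big(|(\hat v_1-\hat v_2)_t|+|\hat v_1-\hat v_2|\,|(\hat v_2)_t|+|y_1-y_2|+|u_1-u_2|\big).
\]
Since $|(\hat v_2)_t|_{L^2(Q)}\le C$, Lemma \ref{obst}(ii) yields \eqref{volt}.
\end{proof}

\begin{theorem}\label{weak}
If $y_n\to y$ in $X$ and $u_n\to u$ weakly in $L^2(Q)$, with $u_n\in S_m$, then $\Phi(y_n,u_n)\to\Phi(y,u)$ in $X$.
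\end{theorem}

\begin{proof}
By \eqref{volt} we may assume $y_n=y$. Then $\hat v$, $\hat w$ and the obstacles do not depend on $n$, and Lemma \ref{obst}(iii) applies.
\end{proof}

\section{Proofs of the main results}

The first lemma corrects an approximate solution of the cut-off system.

\begin{lemma}\label{fil}
Let $y^0\in X$, let $u^0$ be a measurable selection of $U(y^0)$, and put $\varepsilon:=|\Phi(y^0,u^0)-y^0|_X$. Then there is $(y,u)\in X\times S_m$ such that
\[
y=\Phi(y,u),\qquad u\in U(y)\ \text{ a.e.},\qquad |y-y^0|_X+|u-u^0|_{L^2(Q)}\le C\varepsilon,
\]
where $C$ does not depend on $(y^0,u^0)$.
\end{lemma}

\begin{proof}
Let $y^{j+1}:=\Phi(y^j,u^j)$, and let $u^{j+1}(t,x)$ be a measurably chosen point of $U(y^{j+1})$ nearest to $u^j(t,x)$. By (U),
\begin{equation}
|u^{j+1}-u^j|\le k\,|y^{j+1}-y^j|\quad\text{a.e.}\label{near}
\end{equation}
Put $e_j(t):=|y^{j+1}(t)-y^j(t)|_{H^3}$. Since $k\in L^{5/4}(0,T)$, \eqref{volt} and \eqref{near} give
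\[
e_{j+1}(t)^5\le C\int_0^te_j(s)^5\,ds,\qquad\text{hence}\qquad e_j(t)^5\le\varepsilon^5\frac{(Ct)^j}{j!}.
\]
Therefore $\sum_j|y^{j+1}-y^j|_X\le C\varepsilon$. By \eqref{near}, also $\sum_j|u^{j+1}-u^j|_{L^2(Q)}\le C\varepsilon$. The limit $(y,u)$ satisfies $y=\Phi(y,u)$ by \eqref{volt}. Finally, $\dist(u,U(y))\le|u-u^j|+k|y-y^j|\to0$ in $L^2(Q)$.
\end{proof}

We turn to the cost. Subtracting the integrable function $q(t,x,0,0)$ from $q$ changes neither of the main theorems. So we may assume that
\begin{equation}
|q(y,u)|\le k_0\,(|y|+m)\quad\text{for }|u|\le m.\label{qL2}
\end{equation}
Consider the compact planar set $G(y):=\{(\alpha,q(y,\alpha));\ \alpha\in U(y)\}$. The convex hull of the epigraph of $q_U(y,\cdot)$ is the closed set $\co G(y)+\{0\}\times[0,\infty)$. Hence, with $\min\emptyset=+\infty$,
\begin{equation}
q_U^{**}(y,u)=\min\{c;\ (u,c)\in\co G(y)\}.\label{env}
\end{equation}

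\begin{lemma}\label{chat}
Let $y\in L^\infty(Q)^3$ and let $u$ be a measurable selection of $\co U(y)$. Then there are measurable selections $\gamma_n$ of $U(y)$ such that $\gamma_n\to u$ and $q(y,\gamma_n)\to q_U^{**}(y,u)$, both weakly in $L^2(Q)$.
\end{lemma}

\begin{proof}
Fix $(t,x)$. By \eqref{env}, the point $(u,q_U^{**}(y,u))$ belongs to $\co G(y)$ and lies on a supporting line of this set. It is thus a convex combination of points of $G(y)$ on that line, and so of two of them:
\begin{equation}
u=\theta\alpha+(1-\theta)\beta,\qquad q_U^{**}(y,u)=\theta q(y,\alpha)+(1-\theta)q(y,\beta),\label{two}
\end{equation}
where $(\alpha,\beta,\theta)\in U(y)^2\times[0,1]$. These triples are found by first minimizing $|\theta\alpha+(1-\theta)\beta-u|$, and then minimizing $\theta q(y,\alpha)+(1-\theta)q(y,\beta)$ among the minimizers. By the measurable maximum theorem, we can choose one measurably in $(t,x)$.

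Let $\chi_n(t,x):=1$ if the fractional part of $nx_1$ is less than $\theta(t,x)$, and $\chi_n(t,x):=0$ otherwise. Then $\chi_n\to\theta$ weakly-star in $L^\infty(Q)$. For constant $\theta$ this is the convergence of a rescaled periodic function to its mean. For finitely valued $\theta$ it follows on each level set. The general case follows because $\chi_n$ is monotone in $\theta$, and $\theta$ is a uniform limit of finitely valued functions from above and from below.

Put $\gamma_n:=\chi_n\alpha+(1-\chi_n)\beta\in U(y)$. By \eqref{two},
\[
\gamma_n-u=(\chi_n-\theta)(\alpha-\beta),\qquad q(y,\gamma_n)-q_U^{**}(y,u)=(\chi_n-\theta)\big(q(y,\alpha)-q(y,\beta)\big).
\]
In view of \eqref{qL2}, both expressions tend to zero weakly in $L^2(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Cut off at a level $M$ with $|y_*|\le M$, so that $y_*=\Phi(y_*,u_*)$. Take $\gamma_n$ from Lemma \ref{chat} for the pair $(y_*,u_*)$. By Theorem \ref{weak}, $\Phi(y_*,\gamma_n)\to y_*$ in $X$. Lemma \ref{fil}, started at $(y_*,\gamma_n)$, gives $y_n=\Phi(y_n,u_n)$ with $u_n\in U(y_n)$ and
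\begin{equation}
|y_n-y_*|_X+|u_n-\gamma_n|_{L^2(Q)}\to0.\label{close}
\end{equation}
This proves \eqref{conv}. By \eqref{unif}, $v_n\to v_*$ and $w_n\to w_*$ in $L^\infty(Q)$. After finitely many terms are discarded, the cut-off is therefore inactive and $(y_n,u_n)\in\RU$.

By (q) and \eqref{close}, $q(y_n,u_n)-q(y_*,\gamma_n)\to0$ in $L^1(Q)$. Also, $q(y_*,\gamma_n)-q_U^{**}(y_*,u_*)\to0$ weakly in $L^2(Q)$, hence uniformly on compact sets of test functions. The characteristic functions of the sets $(s,t)\times\Omega$ form such a set, and \eqref{cost} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We may assume $M_0\ge1$ and $v_0,w_0\le M_0$. Cut off at level $M_0$. Lemma \ref{fil}, with $y^0=0$ and $u^0=\max U(0)$, gives a solution of the cut-off system \eqref{1.1}--\eqref{1.6}. As $h,g$ are now bounded, \eqref{heatinf} provides a step $\tau>0$, independent of $t$, such that $|v|,|w|\le M_0$ up to time $t$ implies $|v|,|w|\le M_0+1$ up to time $\min\{t+\tau,T\}$. Until that time the cut-off is inactive, so (B) restores the bound $M_0$. After finitely many steps we see that this solution lies in $\RU$.

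Now let $(y_n,u_n)\in\RU$ be a minimizing sequence of $(P)$, and put $c_n:=q(y_n,u_n)$. By (B), $y_n=\Phi(y_n,u_n)$. By Theorem \ref{compact} and \eqref{qL2}, along a subsequence
\[
y_n\to y\ \text{ in }X,\qquad (u_n,c_n)\to(u,c)\ \text{ weakly in }L^2(Q)^2.
\]
Theorem \ref{weak} gives $y=\Phi(y,u)$. Since $|v|,|w|\le M_0$, the pair $(y,u)$ solves the original equations \eqref{1.1}--\eqref{1.5}.

Comparing $u_n$ with a nearest point of $U(y)$, we obtain from (U) and (q)
\[
\int_Q\dist\big((u_n,c_n),\co G(y)\big)\le\int_Q(k+k_0+kk_0)\,|y_n-y|\to0,
\]
because $k+k_0+kk_0\in L^1(0,T;H)$. The functional $\zeta\mapsto\int_Q\dist(\zeta,\co G(y))$ is convex and continuous on $L^2(Q)^2$, hence weakly lower semicontinuous. So $(u,c)\in\co G(y)$ a.e. It follows that $(y,u)\in\RC$ and, by \eqref{env},
\[
J_U^{**}(y,u)\le\int_Qc=\inf_{\RU}J.
\]
On the other hand, (B) and Theorem \ref{main1} give $\inf_{\RU}J\le J_U^{**}(y_*,u_*)$ for every $(y_*,u_*)\in\RC$. Thus $(y,u)$ is a minimizer of $(RP)$, and the two values agree. For any minimizer, the sequence from Theorem \ref{main1} is then minimizing for $(P)$ by \eqref{cost}.
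\end{proof}

\begin{remark}\label{Hform}
Fix $t$ outside a null set, and fix $y\in H^3$. Let $\mathcal U\subset H$ be the set of selections of $U(t,\cdot,y(\cdot))$. Let $\mathfrak q_{\mathcal U}(u)$ equal $\int_\Omega q(y,u)\,dx$ on $\mathcal U$ and $+\infty$ elsewhere. The formulation in $H$ used in \cite{TC} agrees with ours because
\[
\overline{\co}\,\mathcal U=\{u\in H;\ u\in\co U(y)\text{ a.e.}\},\qquad \mathfrak q_{\mathcal U}^{**}(u)=\int_\Omega q_U^{**}(y,u)\,dx.
\]
Indeed, the set on the right is closed, convex and contains $\mathcal U$. The integral is a convex minorant of $\mathfrak q_{\mathcal U}$, lower semicontinuous by Fatou's lemma. Conversely, for each selection $u$ of $\co U(y)$, the construction of Lemma \ref{chat} on $\Omega$ gives $\gamma_n\in\mathcal U$ with $\gamma_n\to u$ weakly in $H$ and $\mathfrak q_{\mathcal U}(\gamma_n)\to\int_\Omega q_U^{**}(y,u)\,dx$.
\end{remark}

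\appendix
\section{The boundedness assumptions}

\begin{proposition}\label{growth}
Condition \textup{(B)} holds if, for some $K>0$, both $h(y)\sign v$ and $g(y)\sign w$ are at most $K(1+|v|+|w|)$ on $[0,1]\times\R^2$. In particular, it holds for globally Lipschitz $h$ and $g$.
\end{proposition}

\begin{proof}
Let $M(t):=(1+|v_0|_{L^\infty}+|w_0|_{L^\infty})e^{3Kt}$, $\varphi:=(|v|-M)^+$ and $\psi:=(|w|-M)^+$. Then $K(1+|v|+|w|)\le M'+K(\varphi+\psi)$. Testing \eqref{1.2} with $\varphi\sign v$ and \eqref{1.3} with $\psi\sign w$ gives
\[
\frac12\frac{d}{dt}\big(|\varphi|_H^2+|\psi|_H^2\big)\le K|\varphi+\psi|_H^2.
\]
By Gronwall's lemma $\varphi=\psi=0$, so we can take $M_0=M(T)$.
\end{proof}

The following examples satisfy (H), (U) and (q). In both,
\[
T=\kappa=1,\quad\lambda=0,\quad F=1,\quad f_*=0,\quad f^*=1,\quad\sigma_0=\tfrac12,\quad U=\{-1,1\},\quad q=0.
\]

\begin{example}
Let $h=v^2$, $g=0$, $v_0=2$ and $w_0=0$. The spatial mean $\bar v$ of a solution would satisfy $\bar v'\ge\bar v^2$, and so blow up by time $1/2$. Hence $\RC=\emptyset$, and Theorem \ref{main2} fails without (B).
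\end{example}

\begin{example}
We construct data with $\RC\ne\emptyset=\RU$. Thus Theorem \ref{main1} fails without the boundedness of $y_*$, and in Theorem \ref{main2} condition (B) cannot be replaced by $\RC\neq\emptyset$.

Let $\rho(r):=1-\frac{\sin r}{r}=1-\int_0^1\cos(r\tau)\,d\tau$, let $R$ be the first positive zero of $\rho'$, and let $\Omega:=\{x\in\R^3;\ |x|<R\}$. The function $\rho(|x|)$ satisfies $\Delta\rho=1-\rho$ and the Neumann condition. Define $\Gamma(\rho(r)):=\rho'(r)^2$ for $0\le r\le R$, $\Gamma(p):=p$ for $p<0$, and $\Gamma(p):=0$ for $p>\rho(R)$. Since $\Gamma'(\rho(r))=2\rho''(r)$, the function $\Gamma$ is Lipschitz. With $p:=v^{-5}+1-w$, set
\[
h:=\begin{cases}\frac15v^6(2-p)-\frac6{25}v^{11}\Gamma(p),&v>0,\\0,&v\le0,\end{cases}
\qquad g:=\min\{w,1\}\big((\sigma-\tfrac12)^2-1\big).
\]
Both functions are locally Lipschitz; note that $h=\frac15(v^6(1+w)-v)$ for bounded $w$ and small $v>0$.

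The function $h$ is nondecreasing in $w$ for $w\ge1$. Indeed, for $v>0$ we have $h_w=\frac15v^{11}(v^{-5}+\frac65\Gamma'(p))$, and $\Gamma'\ge0$ outside $[0,\rho(R)]$. For $p=\rho(r)$ we use $v^{-5}\ge p$ and
\[
p+\tfrac65\Gamma'(p)=1-\int_0^1\big(1-\tfrac{12}5\tau^2\big)\cos(r\tau)\,d\tau>0,
\]
which holds because $\int_0^1(1-\frac{12}5\tau^2)^2\,d\tau=\frac{69}{125}<1$.

Put $s:=1-t+\rho(|x|)$ and
\[
\sigma_*:=\tfrac12,\qquad v_*:=s^{-1/5},\qquad w_*:=2-t,\qquad u_*:=0,
\]
and take $v_0:=v_*(0)$, $w_0:=2$. Along these functions $p=\rho$, and differentiation verifies \eqref{1.1}--\eqref{1.5}. As $s$ is comparable to $1-t+|x|^2$, the function $s^{-\eta}$ is integrable near $(t,x)=(1,0)$ exactly when $\eta<5/2$. The time derivative and the second space derivatives of $v_*$ are $O(s^{-6/5})$. Hence $v_*\in W$ and $(y_*,u_*)\in\RC$.

Suppose that $(y,u)\in\RU$. Since $g(y)\ge-1$, we have $w\ge w_*\ge1$. So $w-w_*$ solves the heat equation with source $(\sigma-\frac12)^2$. This source does not vanish identically on $Q(1/4)$, for otherwise \eqref{1.1} would give $u=0$ there. By strict positivity of the Neumann heat kernel, there is $\delta>0$ such that $w\ge1+\delta$ for $t\ge1/2$.

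Next, $v_t-\Delta v=h(v,w)\ge h(v,w_*)$. On $Q(t)$ with $t<1$, the function $v_*$ is bounded and $h(\cdot,w_*)$ is uniformly Lipschitz on $(-\infty,\sup_{Q(t)}v_*]$. Testing with $(v_*-v)^+$ and using Gronwall's lemma, we get $v\ge v_*$. Where $t\ge1/2$ and $s<\delta/2$, it follows that $p\le-\delta/2$, and so
\[
v_t-\Delta v=h(v,w)\ge\tfrac{3\delta}{25}\,s^{-11/5}.
\]
The right-hand side is not square integrable near $(1,0)$, which contradicts $v\in W$. Hence $\RU=\emptyset$.
\end{example}

\end{document}
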